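# On the strong consistency of depth-based fuzzy trimmed means and its exact characterization for the $D_\theta$-depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Depth-based fuzzy trimmed means are known to be strongly consistent if the empirical depth converges uniformly, second moments exist and the depth has no mass at a fixed threshold. This theorem is strengthened in three ways for independent and identically distributed data. First, for a general depth, it suffices to assume almost sure convergence of the depth of one observation, a first moment and a weaker condition on ties. The threshold may depend on the data, and the convergence holds in the supremum metric for integrably bounded data. Second, for the $D_\theta$-depth, the condition on ties is shown to be necessary and sufficient, with no assumption on the distribution. When it fails, and sample ties are broken by a fixed order, the almost sure set of limit points is determined. Third, a law of the iterated logarithm is proved for the $D_\theta$-depth under a differentiability condition, which holds for almost every trimming proportion for trapezoidal data with a density.

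*Keywords:* Fuzzy numbers, Depth-based fuzzy trimmed mean, $D_\theta$-depth, Strong consistency, Law of the iterated logarithm

## 1. Introduction

Trimming is one of the main ways of estimating the location of fuzzy number-valued data robustly (see Colubi and González-Rodríguez [1]). Sinova [2] proposed averaging the deepest observations, and introduced for this purpose the $D_\theta$-depth, which is based on the mean distance to the data. Other fuzzy depths have been studied since by González-De La Fuente *et al.* [3, 4].

The main theorem of [2], Theorem 5.1, states that a depth-based fuzzy trimmed mean with a fixed threshold $\gamma$ is strongly consistent in the $D_\theta$ metric under three assumptions: the empirical depth converges uniformly, the data have a finite second moment, and the population depth equals $\gamma$ with probability zero. The uniform convergence of the $D_\theta$-depth was left open there, so the theorem was not applied to that depth.

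The argument goes back to Fraiman and Muniz [5], whose work has been extended to partially observed curves by Wang [6]. Cholaquidis *et al.* [7, Theorem 7] treat a smoothed estimator in $\mathbb R^d$ and allow dependent samples. They also assume uniform convergence and no mass at the threshold. Finite-dimensional asymptotics for particular depths are given by Zuo [8] and Massé [9], and laws of the iterated logarithm for halfspace depth regions by Ilienko *et al.* [10]. Uniform convergence is a real restriction, since it fails for some common functional depths (see Gijbels and Nagy [11]). We are not aware of an earlier necessary and sufficient condition for the consistency of a trimmed mean based on the $D_\theta$-depth or on its multivariate analogue.

The first aim of this paper is to weaken all three assumptions while strengthening the conclusion. The second is to give such a condition. For every distribution, the $D_\theta$-depth-based trimmed mean converges unless the trimming has to split a set of equally deep values that is not almost surely a single value. In that case it diverges almost surely, and does not converge in probability either. The third aim is to find the exact almost sure rate under a differentiability condition.

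Section 2 collects the preliminaries, and Section 3 introduces the estimators and their possible limits. The general consistency theorem is proved in Section 4, and the characterization for the $D_\theta$-depth in Section 5. Section 6 deals with the rate of convergence and with the uniform convergence of the $D_\theta$-depth. Section 7 closes with some remarks.

## 2. Preliminaries on the space of fuzzy numbers

A fuzzy number $x$ is determined by its levels $x_\alpha$, $\alpha\in(0,1]$, which are nonempty compact intervals. The functions $x^+(\alpha)=\sup x_\alpha$ and $x^-(\alpha)=-\inf x_\alpha$ are non-increasing and left-continuous. Let $\mathcal F=\mathcal F_c^2(\mathbb R)$ be the set of fuzzy numbers for which both are square integrable.

Fix $\theta>0$. Through $x\mapsto(x^+,x^-)$, the set $\mathcal F$ with the usual fuzzy arithmetic is a closed convex cone of the separable Hilbert space $\mathcal H=L^2(0,1]\times L^2(0,1]$ with norm

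$$\|f\|^2=\frac14\int_0^1\big[(f^+-f^-)^2+\theta(f^++f^-)^2\big]\,d\alpha .$$

The metric of [2] is $D_\theta(x,y)=\|x-y\|$. The supremum metric is $d_\infty(x,y)=\|x-y\|_\infty$, where $\|f\|_\infty=\sup_{\alpha,\pm}|f^\pm(\alpha)|\in[0,\infty]$. It is stronger, since $\|f\|\le\max\{1,\sqrt\theta\}\|f\|_\infty$, and it is not separable.

**Definition 2.1.** *A **random fuzzy number** is a Borel random element $\mathcal X$ of $(\mathcal F,D_\theta)$. It is **integrably bounded** if $E\|\mathcal X\|_\infty<\infty$.*

The maps $x\mapsto x^\pm(\alpha)$ are Borel. If $E\|\mathcal X\|<\infty$, the Bochner mean is the Aumann-type mean, that is, $(E\mathcal X)^\pm(\alpha)=E\mathcal X^\pm(\alpha)$.

Throughout, $\mathcal X_1,\mathcal X_2,\dots$ are independent copies of $\mathcal X$, with distribution $P$ on $\mathcal F$ and empirical distribution $P_n$. We write $Pf=\int f\,dP$ and $a_n=(2\log\log n/n)^{1/2}$. An *atom* is a point of positive $P$-mass. The following known results will be used.

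- **(F1)** (Lyons [12, Theorem 3.16].) If $\nu$ is a finite signed Borel measure on $\mathcal H$ with bounded support, $\nu(\mathcal H)=0$ and $\iint\|x-y\|\,d\nu\,d\nu=0$, then $\nu=0$.
- **(F2)** (Schoenberg [13].) There is a map $\Phi$ from $\mathcal H$ to a separable Hilbert space with $\Phi(0)=0$ and $\|\Phi(x)-\Phi(y)\|^2=\|x-y\|$.
- **(F3)** (See Ledoux and Talagrand [14].) Let $\bar Y_n$ be the sample mean of bounded, centred, i.i.d. elements of a separable Hilbert space, with covariance operator $C$. Then $\sqrt n\,\bar Y_n$ converges weakly to the centred Gaussian law with covariance $C$, which has full support if $C$ is injective. Almost surely, $(\bar Y_n/a_n)$ is relatively compact and its set of limit points is $\{C^{1/2}u:\|u\|\le1\}$.

## 3. Depth-based fuzzy trimmed means and their possible limits

An empirical depth is a real function $FD_n(x)=FD_n(x;\mathcal X_1,\dots,\mathcal X_n)$ that is jointly Borel and symmetric in the sample. Its population version $FD$ is a real Borel function on $\mathcal F$. No other property of a depth is needed.

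**Definition 3.1.** *A **trimming** is a family of weights $w_{n,1},\dots,w_{n,n}\in[0,1]$ with sum $h_n>0$ such that*

$$w_{n,i}>0\ \text{ and }\ FD_n(\mathcal X_j)>FD_n(\mathcal X_i)\quad\Longrightarrow\quad w_{n,j}=1 .\tag{1}$$

*An observation is **retained** if its weight is positive. The **depth-based fuzzy trimmed mean** and the retained measure are*

$$T_n=\frac1{h_n}\sum_{i=1}^n w_{n,i}\mathcal X_i,\qquad \mu_n=\frac1n\sum_{i=1}^n w_{n,i}\delta_{\mathcal X_i}.$$

This covers the weights $I_{[\gamma,\infty)}(FD_n(\mathcal X_i))$ of [2]. It also covers the mean of the $n-\lfloor n\beta\rfloor$ deepest observations, with ties broken in any way.

For $\beta\in(0,1)$, take $\gamma=\gamma_\beta$ such that $P(FD>\gamma)\le1-\beta\le P(FD\ge\gamma)$, and put

$$S=\{FD=\gamma\},\qquad m=1-\beta-P(FD>\gamma)\in[0,P(S)].$$

Thus $m$ is the mass that must be retained from $S$. Let $W_\beta$ be the set of Borel functions $w$, modulo null sets, with

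$$I_{\{FD>\gamma\}}\le w\le I_{\{FD\ge\gamma\}},\qquad Pw=1-\beta .$$

This set does not depend on the choice of $\gamma$.

**Definition 3.2.** *Assume that $\int_{\{FD\ge\gamma\}}\|x\|\,dP<\infty$, and write $T(w)=(1-\beta)^{-1}\int w(x)\,x\,dP$. Define*

$$K_\beta=\{T(w):w\in W_\beta\},$$
$$L_\beta=\{T(w):w\in W_\beta,\ 0<w(z)<1\text{ for at most one atom }z\}.$$

When $P(S)>0$ and $m>0$, the set $K_\beta$ is a shifted and rescaled zonoid region of $P(\cdot\mid S)$, in the sense of Koshevoy and Mosler [15]. Clearly $L_\beta=K_\beta$ if $S$ contains at most one atom. The relevant condition on ties is the following:

$$m=0,\quad\text{or}\quad m=P(S),\quad\text{or}\quad P|_S\text{ is concentrated at one point}.\tag{$C_\beta$}$$

**Proposition 3.1.** *In the setting of Definition 3.2, $K_\beta$ is compact and is the closed convex hull of $L_\beta$. It consists of a single point, denoted by $T_\beta$, if and only if $(C_\beta)$ holds.*

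*Proof.* The set $W_\beta$ is convex and weakly compact in $L^2(P)$. Approximating $xI_{\{FD\ge\gamma\}}(x)$ in $L^1(P)$ by simple functions shows that the affine map $T$ is weak-to-norm continuous on $W_\beta$. If $0<w<1$ at two atoms, mass can be moved between them in both directions, so $w$ is not extreme. The Krein–Milman theorem gives the first claim.

Under $(C_\beta)$, the set $W_\beta$ has one element. Otherwise $0<m<P(S)$, and some $f=\langle\ell,\cdot\rangle$ is not almost everywhere constant on $S$. Let $g$ be $\arctan f$ minus its mean on $S$, so that $\int_Sgf\,dP>0$. For small $\varepsilon>0$, the values $m/P(S)\pm\varepsilon g$ on $S$ define two elements of $W_\beta$ with different images under $T$. □

## 4. Strong consistency for a general depth

Uniform convergence of the depth will be replaced by

$$FD_n(\mathcal X_1)\longrightarrow FD(\mathcal X_1)\quad\text{almost surely}.\tag{A}$$

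Three lemmas are needed. The first uses the conditional dominated convergence argument of Blackwell and Dubins [16], also known as Hunt's lemma.

**Lemma 4.1.** *Under* (A), *almost surely*

$$e_n:=\frac1n\sum_{i=1}^n\min\{1,|FD_n(\mathcal X_i)-FD(\mathcal X_i)|\}\longrightarrow0 .$$

*Proof.* Let $\xi_n=\min\{1,|FD_n(\mathcal X_1)-FD(\mathcal X_1)|\}$ and $\eta_k=\sup_{n\ge k}\xi_n$. Let $\mathcal E_n$ be the $\sigma$-field of events of the sequence $(\mathcal X_i)$ that are invariant under permutations of its first $n$ terms. By symmetry,

$$e_n=E[\xi_n\mid\mathcal E_n]\le E[\eta_k\mid\mathcal E_n]\qquad(n\ge k).$$

The reverse martingale theorem and the Hewitt–Savage law give $\limsup_ne_n\le E\eta_k$ almost surely. Finally, $E\eta_k\to0$ by (A). □

The second lemma is a compactness property of trimmed measures, in the spirit of Cascos and López-Díaz [17]. Its $d_\infty$ part uses the discretization of levels familiar from the strong law of Colubi *et al.* [18].

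**Lemma 4.2.** *Let $N$ be $\|\cdot\|$ or $\|\cdot\|_\infty$, let $B$ be a Borel set with $\int_BN\,dP<\infty$, and let $\mathcal A_0$ be a countable family of Borel sets containing $\mathcal F$. Almost surely, $P_n(A)\to P(A)$ for all $A\in\mathcal A_0$, and the following holds for every choice of weights in $[0,1]$. Each subsequence has a further subsequence along which, for some Borel $w:\mathcal F\to[0,1]$,*

$$\mu_n(A)\to\int_Aw\,dP\quad(A\in\mathcal A_0),\qquad N\Big(\int_Bx\,d\mu_n-\int_Bwx\,dP\Big)\to0 .$$

Such a function $w$ will be called a *limit weight*.

*Proof.* The strong law is applied below to countably many fixed functions. Hence the exceptional null set does not depend on the weights.

Let $\mathcal A\supset\mathcal A_0$ be a countable algebra generating the Borel sets. By a diagonal argument, $\mu_n(A)$ converges along a subsequence for all $A\in\mathcal A$. The limit is finitely additive and bounded above by $P$. It therefore extends to a measure $w\,dP$ with $0\le w\le1$.

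Let $f$ be a fixed integrable function, real or $\mathcal H$-valued, and take $\mathcal A$-simple functions $f_k\to f$ in $L^1(P)$. Then

$$\|\mu_nf-P(wf)\|\le P_n\|f-f_k\|+\|\mu_nf_k-P(wf_k)\|+P\|f-f_k\| .$$

Letting $n\to\infty$ and then $k\to\infty$ gives $\mu_nf\to P(wf)$. The choice $f(x)=xI_B(x)$ settles the case $N=\|\cdot\|$.

For $N=\|\cdot\|_\infty$, put $f_\alpha(x)=x^+(\alpha)I_B(x)$. The function $\alpha\mapsto Pf_\alpha$ is bounded, non-increasing and left-continuous. Hence, for each integer $k\ge1$, there is a grid $0=\alpha_0<\dots<\alpha_J=1$ such that the functions

$$o_j=\lim_{\alpha\downarrow\alpha_{j-1}}f_\alpha-f_{\alpha_j}$$

satisfy $Po_j\le1/k$. For $\alpha\in(\alpha_{j-1},\alpha_j]$ we have $0\le f_\alpha-f_{\alpha_j}\le o_j$, so

$$|\mu_nf_\alpha-P(wf_\alpha)|\le|\mu_nf_{\alpha_j}-P(wf_{\alpha_j})|+P_no_j+Po_j .$$

The supremum over $\alpha$ thus has upper limit at most $2/k$. The same argument applies to $x^-$. □

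**Lemma 4.3.** *Let $w$ be a limit weight of a sequence of trimmings, and let $A,A'\in\mathcal A_0$. Suppose that, along the corresponding subsequence, there are numbers $t_n$ such that $FD_n>t_n$ at all but $o(n)$ of the observations in $A$, and $FD_n\le t_n$ at all but $o(n)$ of those in $A'$. Then $w=1$ almost everywhere on $A$, or $w=0$ almost everywhere on $A'$.*

*Proof.* Otherwise $(P_n-\mu_n)(A)$ and $\mu_n(A')$ have positive limits. For large $n$ there are then $\mathcal X_j\in A$ with $w_{n,j}<1$ and $\mathcal X_i\in A'$ with $w_{n,i}>0$, neither of them exceptional. This contradicts (1). □

In the next result one may always take $B=\mathcal F$ when $EN(\mathcal X)<\infty$. A smaller $B$ will be used in Section 5 to remove all moment conditions.

**Theorem 4.1.** *Assume* (A). *Let $N$ be $\|\cdot\|$ or $\|\cdot\|_\infty$, and let $B$ be a Borel set with $\int_BN\,dP<\infty$. On a single event of probability one, statements* (i) *and* (ii) *hold for every $\beta\in(0,1)$ with $\{FD\ge\gamma_\beta\}\subset B$, and for every sequence of trimmings with $h_n/n\to1-\beta$ that eventually retains only observations in $B$.*

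(i) *Each subsequence of $(T_n)$ has a further subsequence converging in $N$ to a point of $K_\beta$.*

(ii) *If $(C_\beta)$ holds, then $N(T_n-T_\beta)\to0$.*

*On the same event, the following also holds.*

(iii) *If $B=\mathcal F$ and $(C_\beta)$ holds for all $\beta$ in a compact interval $I\subset(0,1)$, then $\sup_{\beta\in I}N(T_n(\beta)-T_\beta)\to0$. Here $T_n(\beta)$ is any trimmed mean with $h_n=n-\lfloor n\beta\rfloor$.*

*Proof.* Let $\mathcal A_0$ contain the sets $\{FD>q\}$ and $\{FD\le q\}$ for rational $q$. Work on the event where Lemmas 4.1 and 4.2 hold, and let $w$ be a limit weight. Then $Pw=1-\beta$. We show that $w\in W_\beta$.

For rational $q<q'$, Lemma 4.1 allows us to apply Lemma 4.3 with $t_n=(q+q')/2$. It gives, almost everywhere,

$$w=1\text{ on }\{FD>q'\}\qquad\text{or}\qquad w=0\text{ on }\{FD\le q\}.$$

Suppose that $\gamma<q<q'$. The second alternative gives $1-\beta=Pw\le P(FD>q)\le1-\beta$, which forces the first. Hence $w=1$ on $\{FD>\gamma\}$.

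Suppose that $q<q'<\gamma$. Since $P(FD>q')\ge1-\beta$, the first alternative forces the second. Hence $w=0$ on $\{FD<\gamma\}$.

Thus $w\in W_\beta$, and in particular $w$ vanishes outside $B$. Along the subsequence,

$$T_n=\frac n{h_n}\int_Bx\,d\mu_n\longrightarrow T(w)\quad\text{in }N .$$

This proves (i), and (ii) follows from Proposition 3.1.

For (iii), let $w_\beta$ be the element of $W_\beta$ that is constant on $S$. These functions decrease with $\beta$, so $P|w_\beta-w_{\beta'}|=|\beta-\beta'|$. As $N$ is integrable, $\beta\mapsto T_\beta$ is $N$-continuous on $I$. If (iii) failed, there would be a subsequence and $\beta_n\to\beta\in I$ with $N(T_n(\beta_n)-T_{\beta_n})$ bounded away from zero. But both terms tend to $T_\beta$, the first by (ii) and the second by continuity. □

Theorem 5.1 of [2] is a special case. Uniform convergence implies (A), and $P(FD=\gamma)=0$ implies $(C_\beta)$. For the fixed threshold $\gamma$, Lemma 4.1 gives $h_n/n\to P(FD\ge\gamma)=1-\beta$.

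Condition (A) holds for *every* distribution if $FD_n(x)$ is a continuous function of finitely many $U$-statistics with bounded kernels depending on $x$, and $FD(x)$ is the same function of their means. Indeed, the terms involving $\mathcal X_1$ are a fraction $O(1/n)$ of the total, and the strong law applies to the others conditionally on $\mathcal X_1$. This includes the band and half-region depths of López-Pintado and Romo [19, 20]. The following example, of the type considered in [11], shows that the gain is real for fuzzy numbers.

**Example 4.1.** The half-region depth of a membership function is $FD(x)=\min\{P(\mathcal X\le x),P(\mathcal X\ge x)\}$, with the pointwise order. Let $y_u$ have levels $[0,(2-\alpha)^2-(\alpha-u)^2]$. Let $\mathcal X$ be the interval $[0,5]$ with probability $1/2$, and otherwise $y_U$ with $U$ uniform on $(0,1)$.

Let $x_n$ be the pointwise maximum of the observed $y_u$. Comparing levels at $\alpha=u$ shows that $y_u\le x_n$ only if $u$ has been observed. Hence $FD(x_n)=0$, whereas $FD_n(x_n)\to1/2$. Uniform convergence fails, but Theorem 4.1 gives $d_\infty$-consistency for $\beta=1/2$.

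## 5. The $D_\theta$-depth: a necessary and sufficient condition

The $D_\theta$-depth of [2] and its empirical version are

$$DD_\theta(x)=\frac1{1+E\|\mathcal X-x\|},\qquad DD_{\theta,n}(x)=\frac1{1+\frac1n\sum_{j=1}^n\|\mathcal X_j-x\|}.$$

Following the usual centring for spatial medians (see Kemperman [21]), define

$$R(x)=\int(\|x-y\|-\|y\|)\,P(dy),\qquad R_n(x)=\int(\|x-y\|-\|y\|)\,P_n(dy).$$

The integrand is bounded by $\|x\|$, so $R$ is finite for every $P$. It is also convex and 1-Lipschitz.

The depths $DD_{\theta,n}$ and $-R_n$ order the sample in the same way, so they define the same trimmings. When $E\|\mathcal X\|<\infty$, the depths $DD_\theta$ and $-R$ also define the same ordering. From now on $FD_n=-R_n$, $FD=-R$ and $r=-\gamma_\beta$, so that $S=\{R=r\}$. Condition (A) holds by the strong law, applied conditionally on $\mathcal X_1$.

**Lemma 5.1.** *Fix $\beta\in(0,1)$ and $a>0$ with $P(\|x\|\le a)>\max\{3/4,1-\beta\}$. Then*

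$$\|x\|/2-2a\le R(x)\le\|x\|\qquad(x\in\mathcal F),\tag{2}$$

*and almost surely $R_n$ satisfies* (2) *for all large $n$. The set $B=\{x\in\mathcal F:\|x\|\le6a+2\}$ contains $\{R\le r+1\}$. Almost surely, every sequence of trimmings with $h_n/n\to1-\beta$ eventually retains only observations in $B$.*

*Proof.* The integrand is at least $\|x\|-2a$ if $\|y\|\le a$, and at least $-\|x\|$ otherwise. This gives (2) for any distribution that puts mass at least $3/4$ on $\{\|y\|\le a\}$.

Since $P(R\le a)>1-\beta$, we have $r\le a$, and so $\{R\le r+1\}\subset B$. For large $n$, more than $h_n$ observations have $R_n\le a$. By (1), every retained observation then has $R_n\le a$, and hence lies in $B$. □

Theorem 4.1 therefore applies to every distribution, with $N=\|\cdot\|$. To prove a converse we study $R_n$ on $S$, where $R$ is constant and the ranking is decided by sampling fluctuations alone. The next result shows that these fluctuations can approximate any prescribed pattern.

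**Proposition 5.1.** *Suppose that $P(S)>0$. Put $Q=P|_S$, $Q_n=P_n|_S$ and*

$$Z_n(x)=\sqrt n\Big(R_n(x)-\frac1{P(S)}\int R_n\,dQ\Big),\qquad x\in S .$$

*Let $g$ be a simple Borel function on $S$ with $\int g\,dQ=0$. Along any fixed subsequence of the integers,*

$$\liminf_n\|Z_n-g\|_{L^2(Q_n)}=0\quad\text{almost surely}.$$

*Proof.* *Step 1: a Gaussian limit with full support.* Let $L^2_0(Q)$ be the space of square integrable functions with zero integral, and put

$$\psi_y(x)=\|x-y\|-\frac1{P(S)}\int\|x'-y\|\,Q(dx').$$

The set $S$ is bounded, so $y\mapsto\psi_y$ is a bounded continuous map into $L^2_0(Q)$. As $R$ is constant on $S$, we have $E\psi_{\mathcal X}=0$. By (F3), $Z_n=n^{-1/2}\sum_j\psi_{\mathcal X_j}$ converges weakly in $L^2_0(Q)$ to a centred Gaussian element $G$.

If $f\in L^2_0(Q)$ is in the kernel of its covariance, then

$$\int f(x)\|x-y\|\,Q(dx)=0\quad\text{for $P$-almost every }y .$$

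Integrating against $f(y)Q(dy)$ and using (F1) gives $f=0$. Hence $G$ has full support in $L^2_0(Q)$.

*Step 2: passing from $Q$ to $Q_n$.* Given $\delta>0$, choose a Borel map $\pi:S\to S$ with finite range and $\int\|x-\pi(x)\|^2\,dQ\le\delta^2$. For $x,x'\in S$,

$$Z_n(x)-Z_n(x')=n^{-1/2}\sum_{j=1}^n\big(\|x-\mathcal X_j\|-\|x'-\mathcal X_j\|\big).$$

The summands are independent, centred and bounded by $\|x-x'\|$. The second moment is therefore at most $\|x-x'\|^2$. This bound remains true conditionally on $\mathcal X_i=x$, because one summand then becomes a constant with the same bound and the others stay centred. Consequently,

$$E\|Z_n-Z_n\circ\pi\|^2_{L^2(Q)}\le\delta^2,\qquad E\|Z_n-Z_n\circ\pi\|^2_{L^2(Q_n)}\le\delta^2 .$$

The function $Z_n\circ\pi-g$ is constant on the cells of a fixed finite partition, and its values are bounded in probability. The difference between its norms in $L^2(Q_n)$ and $L^2(Q)$ thus tends to zero in probability. Since $\delta$ is arbitrary,

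$$\|Z_n-g\|_{L^2(Q_n)}-\|Z_n-g\|_{L^2(Q)}\longrightarrow0\quad\text{in probability}.$$

*Step 3: the zero–one law.* Fix $\varepsilon>0$ and let $A_n=\{\|Z_n-g\|_{L^2(Q_n)}<\varepsilon\}$. By Steps 1 and 2,

$$\liminf_n\Pr(A_n)\ge\Pr\big(\|G-g\|_{L^2(Q)}<\varepsilon/2\big)>0 .$$

So $A_n$ occurs infinitely often along the given subsequence with positive probability. Each $A_n$ is symmetric in $\mathcal X_1,\dots,\mathcal X_n$, and by the Hewitt–Savage law this probability is one. Take $\varepsilon=1,1/2,1/3,\dots$ to conclude. □

A value $x$ is said to be *split* if $0<\mu_n(\{x\})<P_n(\{x\})$. At most one value is split when the $h_n$ deepest observations are kept and ties between distinct values are broken by a fixed total order.

**Theorem 5.1.** *Let $\mathcal X$ be any random fuzzy number and let $\beta\in(0,1)$. Let $T_n$ be $D_\theta$-depth-based fuzzy trimmed means with $h_n/n\to1-\beta$ almost surely.*

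(i) *Almost surely, $(T_n)$ is relatively compact in $D_\theta$, and its set $\mathcal C$ of limit points satisfies*

$$L_\beta\subset\mathcal C\subset K_\beta .$$

*If at most one value is split for each $n$, then $\mathcal C=L_\beta$. The same statements hold along any fixed subsequence.*

(ii) *The following are equivalent, convergence being understood in $D_\theta$ and to a possibly random limit:*

- (a) *condition $(C_\beta)$ holds;*
- (b) *$T_n$ converges almost surely;*
- (c) *$T_n$ converges in probability;*
- (d) *$T_n$ converges with positive probability.*

*In that case the limit is $T_\beta$.*

*Proof.* Relative compactness and $\mathcal C\subset K_\beta$ follow from Theorem 4.1 and Lemma 5.1.

Include all atoms, as singletons, in $\mathcal A_0$. If a limit weight lies strictly between 0 and 1 at two atoms, both are split for all large $n$ in the corresponding subsequence. Hence $\mathcal C\subset L_\beta$ when at most one value is split.

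We now prove $L_\beta\subset\mathcal C$. This is clear under $(C_\beta)$, so assume that $0<m<P(S)$. Call $w\in W_\beta$ *elementary* if $S$ has a Borel partition $S_1,S_*,S_0$ such that $w=1$ on $S_1$, $w=0$ on $S_0$, and $S_*$ is empty or a single atom.

The elementary weights give a dense subset of $L_\beta$. To see this, take $w$ as in the definition of $L_\beta$. Partition the non-atomic part of $S$ into finitely many sets $A_j$, and choose points $x_j$ with $\sum_j\int_{A_j}\|x-x_j\|\,dP<\varepsilon$. On each $A_j$, replace $w$ by the indicator of a subset of mass $\int_{A_j}w\,dP$. The new weight is elementary, and $T(w)$ changes by at most $\varepsilon/(1-\beta)$.

Since $\mathcal C$ is closed and $\mathcal H$ is separable, it suffices to show that $T(w)\in\mathcal C$ almost surely for each fixed elementary $w$. Add $S_1,S_*,S_0$ to $\mathcal A_0$. Let $g$ take the values $-1,0,1$ on these three sets, and then subtract its mean on $S$.

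By Proposition 5.1, there is almost surely a subsequence along which $\|Z_n-g\|_{L^2(Q_n)}\to0$. Along it, $|Z_n-g|<1/2$ at all but $o(n)$ of the observations in $S$. Pass to a further subsequence with a limit weight $w'$. The proof of Theorem 4.1 shows that $w'\in W_\beta$ and $T_n\to T(w')$.

As $Z_n$ is an increasing affine function of $R_n$, Lemma 4.3 applies to the pairs $(S_1,S_*)$, $(S_1,S_0)$ and $(S_*,S_0)$. There are two consequences.

- If $w'$ were not almost everywhere 1 on $S_1$, it would vanish on $S_*\cup S_0$. This would give $m=\int_Sw'\,dP<P(S_1)\le m$.
- If $w'$ were not almost everywhere 0 on $S_0$, it would equal 1 on $S_1\cup S_*$. This would give $m>P(S_1\cup S_*)\ge m$.

Thus $w'=w$ on $S_1\cup S_0$. Both functions have integral $m$ over $S$, so they also agree on $S_*$. Hence $T(w)\in\mathcal C$. The whole argument can be carried out within any fixed subsequence, which proves (i).

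By (i) and Proposition 3.1, (a) implies (b) with limit $T_\beta$, and (b) implies (c) and (d). If (a) fails, Proposition 3.1 shows that $L_\beta$ has at least two points. Then $T_n$ diverges almost surely along every fixed subsequence. This excludes (d). It also excludes (c), which would give an almost surely convergent subsequence. □

By Theorem 4.1, the convergence under $(C_\beta)$ also holds in $d_\infty$ whenever $\int_B\|x\|_\infty\,dP<\infty$ for the ball $B$ of Lemma 5.1.

**Example 5.1.** Let $\mathcal X$ be the interval with mid-point $\cos\Theta$ and radius $(2+\sin\Theta)/\sqrt\theta$, where $\Theta$ is uniform on $[0,2\pi]$. In $\mathcal H$ this is the uniform distribution on a circle of radius one, on which $R$ is constant. For every $\beta\in(0,1)$, the set $L_\beta=K_\beta$ is the concentric closed disc of radius

$$\frac{\sin(\pi\beta)}{\pi(1-\beta)}.$$

The data are bounded, symmetric and have no atoms. Nevertheless, almost surely every point of this disc is a limit point of $T_n$.

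This behaviour cannot occur for trapezoidal data with a density, even under the point contamination used in the maxbias study of [2]. Recall that trapezoidal fuzzy numbers lie in a four-dimensional subspace of $\mathcal H$.

**Proposition 5.2.** *Let $P=(1-\varepsilon)P_0+\varepsilon\delta_z$, where $0\le\varepsilon<1$ and $z\in\mathcal F$. Suppose that $P_0$ has a density on an affine subspace $V\subset\mathcal H$ of finite dimension at least two. Then the image of $P_0$ under $R$ is absolutely continuous, and $(C_\beta)$ holds for every $\beta\in(0,1)$.*

*Proof.* Extend $R$ to $\mathcal H$ by the same formula; (2) remains valid. Equality in the convexity inequality for $R$ at two distinct points would force $P$ to be carried by the line through them. Hence $R$ is strictly convex, and by (2) it has a unique minimizer on $V$.

On each ray of $V$ from this minimizer, $R$ is convex and strictly increasing. Its inverse on the ray is therefore locally Lipschitz away from the minimum. By polar coordinates, preimages of Lebesgue null sets are null in $V$. In particular $P_0(S)=0$, which gives $(C_\beta)$. □

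## 6. The rate of convergence for the $D_\theta$-depth

We first write the centred distance as an inner product with bounded factors. This allows (F3) to be used without moment conditions.

**Lemma 6.1.** *Let $B=\{x\in\mathcal F:\|x\|\le\rho\}$, with $\rho>0$. There are a bounded continuous map $\Psi$ on $B$ and a bounded Borel map $\Gamma$ on $\mathcal F$, with values in a separable Hilbert space, such that*

$$\|x-y\|-\|y\|=\langle\Psi(x),\Gamma(y)\rangle\qquad(x\in B,\ y\in\mathcal F).$$

*Consequently, $((R_n-R)/a_n)$ is almost surely relatively compact in the space of bounded continuous functions on $B$.*

*Proof.* For $\|y\|\le8\rho$, (F2) gives

$$\|x-y\|-\|y\|=\big\langle(\|x\|,\Phi(x)),\,(1,-2\Phi(y))\big\rangle .$$

For $\|y\|>8\rho$, put $t=\rho/\|y\|$ and define, in $\mathcal H\oplus\mathbb R$,

$$u(x)=\frac12\Big(\frac x\rho,\frac{\|x\|^2}{\rho^2}\Big),\qquad v(y)=2\Big(-\frac{2\rho y}{\|y\|^2},\,t^2\Big).$$

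Then $\|u\|\le1/\sqrt2$, $\|v\|\le5t<5/8$ and $\|x-y\|=\|y\|\sqrt{1+\langle u,v\rangle}$. The binomial series gives

$$\|x-y\|-\|y\|=\sum_{k\ge1}\Big\langle u^{\otimes k},\ \|y\|\binom{1/2}{k}v^{\otimes k}\Big\rangle .$$

In the direct sum of the tensor powers, $(u^{\otimes k})_k$ is bounded and continuous in $x$. The second vector has norm at most $\|y\|\sum_{k\ge1}(5t)^k\le40\rho/3$.

Take the direct sum of the two representations, with $\Gamma(y)$ equal to zero in the component that does not apply to $y$. Finally, $R_n-R=\langle\Psi,P_n\Gamma-P\Gamma\rangle$ on $B$, and (F3) gives the last claim. □

This answers the question on uniform convergence raised in [2, Section 7].

**Corollary 6.1.** *For every random fuzzy number, $\sup_{x\in\mathcal F}|DD_{\theta,n}(x)-DD_\theta(x)|\to0$ almost surely, where $DD_\theta\equiv0$ if $E\|\mathcal X\|=\infty$.*

*Proof.* We have $DD_{\theta,n}=(1+P_n\|\cdot\|+R_n)^{-1}$. If $E\|\mathcal X\|<\infty$, Lemma 6.1 gives uniform convergence on balls. Outside a large ball, both depths are uniformly small by (2). If $E\|\mathcal X\|=\infty$, the denominator is eventually at least $1+P_n\|\cdot\|-2a$, which tends to infinity. □

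For the rate we use the following condition.

$(\Delta_\beta)$ *There is a nonzero finite Borel measure $\sigma$ on $\mathcal F$ such that, for every bounded continuous $f:\mathcal F\to\mathbb R$, the function $s\mapsto\int_{\{R\le s\}}f\,dP$ is differentiable at $r$ with derivative $\int f\,d\sigma$.*

Taking $f=1$ shows that $P(S)=0$, so $(C_\beta)$ holds. Taking $f=\min\{1,|R-r|\}$ shows that $\sigma$ is carried by $S$. Below we use the fact that $\mathcal F$ has a countable family of bounded continuous functions, including the constant 1, that determines weak convergence of finite measures.

**Proposition 6.1.** *If $R(\mathcal X)$ has a density, then $(\Delta_\beta)$ holds for almost every $\beta\in(0,1)$. This is the case in Proposition 5.2 when $\varepsilon=0$.*

*Proof.* Let $p$ be the density and $P^s$ a regular conditional distribution of $\mathcal X$ given $R(\mathcal X)=s$. By Lebesgue's differentiation theorem, for almost every $s$ the required derivative equals $p(s)P^sf$ for all $f$ in the countable family. If also $p(s)>0$, the condition holds at $s$ with $\sigma=p(s)P^s$. The remaining values of $s$ form a null set for the law of $R(\mathcal X)$. This is also the law of the quantile $r$ when $\beta$ is uniform on $(0,1)$. □

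Under $(\Delta_\beta)$, define

$$b=\frac{\int x\,d\sigma}{\sigma(\mathcal F)},\qquad J(y)=\int(x-b)\,\|x-y\|\,\sigma(dx),$$

$$\varphi(y)=\frac{(y-b)I_{\{R\le r\}}(y)-J(y)}{1-\beta}-(T_\beta-b).$$

Since $\int(x-b)\,d\sigma=0$, we may replace $\|x-y\|$ by $\|x-y\|-\|y\|$ in $J$. Hence $J$ is bounded and continuous, and

$$PJ=\int(x-b)R\,d\sigma=0,\qquad P_nJ=\int(x-b)(R_n-R)\,d\sigma .\tag{3}$$

In particular, $\varphi$ is bounded and centred. Boundary integrals such as $J$ also appear in the finite-dimensional expansions of [7, 8, 9].

**Theorem 6.1.** *Assume $(\Delta_\beta)$, and let $T_n$ be a $D_\theta$-depth-based fuzzy trimmed mean with $h_n=n-\lfloor n\beta\rfloor$. Then, almost surely in $\mathcal H$,*

$$T_n-T_\beta=\frac1n\sum_{i=1}^n\varphi(\mathcal X_i)+o(a_n).\tag{4}$$

*Let $C$ be the covariance operator of $\varphi(\mathcal X)$ and $\lambda$ its largest eigenvalue. Then $0<\lambda<\infty$. Almost surely, the set of limit points of $(T_n-T_\beta)/a_n$ is $\{C^{1/2}u:\|u\|\le1\}$, and*

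$$\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\;D_\theta(T_n,T_\beta)=\sqrt\lambda .$$

*Proof.* Let $B$ be the ball of Lemma 5.1, and let $r_n$ be the largest value of $R_n$ at a retained observation. Put

$$g_n=\frac{R_n-R}{a_n},\qquad c_n=\frac{r_n-r}{a_n},\qquad s_{n,i}=\frac{R(\mathcal X_i)-r}{a_n}.$$

*Step 1: the observations near the boundary.* Consider the measure

$$\Lambda_n=\frac1{na_n}\sum_{i=1}^n\delta_{(\mathcal X_i,s_{n,i})}\quad\text{on }\mathcal F\times\mathbb R .$$

For bounded continuous $f$ and $u<v$, condition $(\Delta_\beta)$ gives

$$E\int f(x)I_{(u,v]}(s)\,d\Lambda_n\longrightarrow(v-u)\int f\,d\sigma .$$

The variables $f(\mathcal X_i)I_{(u,v]}(s_{n,i})$ are bounded and have variance $O(a_n)$. By Bernstein's inequality, a fixed deviation of the integral from its mean has probability at most $2e^{-cna_n}$ for some $c>0$. This is summable in $n$.

Using the countable family, we get that almost surely $\Lambda_n(\cdot\times(u,v])\to(v-u)\sigma$ weakly for all rational $u<v$. A bounded Lipschitz function of $(x,s)$ is approximated uniformly by rounding $s$ to a fine rational grid. Therefore, almost surely and for every integer $M\ge1$,

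$$\Lambda_n\longrightarrow\sigma\otimes ds\quad\text{weakly on }\mathcal F\times(-M,M].\tag{5}$$

*Step 2: $(c_n)$ is almost surely bounded.* By Lemma 6.1 and the scalar law of the iterated logarithm, there is a finite random $\kappa$ such that, for large $n$,

$$\sup_B|g_n|\le\kappa,\qquad|P_n(R\le r)-h_n/n|\le\kappa a_n .$$

Choose an integer $M$ with $M\sigma(\mathcal F)>\kappa$. By Step 1, for large $n$,

$$P_n(R\le r-Ma_n)<h_n/n<P_n(R\le r+Ma_n).$$

The second inequality shows that more than $h_n$ observations have $R_n\le r+(M+\kappa)a_n$. Hence $c_n\le M+\kappa$ by (1). At least $h_n$ observations are retained, and all of them have $R\le r_n+\kappa a_n$. The first inequality then gives $c_n\ge-M-\kappa$.

*Step 3: linearization.* Fix an outcome for which the preceding conclusions hold. Every subsequence has a further subsequence along which $c_n\to c$ and $g_n\to g$ uniformly on $B$, with $g$ bounded and continuous.

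For $\mathcal X_i\in B$, the weight $w_{n,i}$ is 1 if $s_{n,i}<c_n-g_n(\mathcal X_i)$, and 0 if the reverse strict inequality holds. Thus

$$w_{n,i}=I\{s_{n,i}\le c-g(\mathcal X_i)\}$$

except when $|s_{n,i}+g(\mathcal X_i)-c|\le|c_n-c|+\sup_B|g_n-g|$. By (5), the $\Lambda_n$-mass of these exceptions has upper limit at most $2\eta\,\sigma(\mathcal F)$ for every $\eta>0$, so it tends to zero. Outside $B$, both $w_{n,i}$ and $I\{s_{n,i}\le0\}$ vanish for large $n$. Hence

$$\frac1{a_n}\Big[\int(x-b)\,d\mu_n-\int_{\{R\le r\}}(x-b)\,dP_n\Big]=\int F\,d\Lambda_n+o(1),$$

where

$$F(x,s)=(x-b)\big(I\{s\le c-g(x)\}-I\{s\le0\}\big)\quad\text{for }x\in B,$$

and $F=0$ elsewhere.

The function $F$ is bounded and vanishes for large $|s|$. It is continuous $\sigma\otimes ds$-almost everywhere, since $S$ lies in the interior of $B$. By (5), the Skorokhod representation and dominated convergence for Bochner integrals,

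$$\int F\,d\Lambda_n\longrightarrow\int(x-b)(c-g)\,d\sigma=-\int(x-b)g\,d\sigma .$$

By (3), this is also the limit of $-P_nJ/a_n$. The initial subsequence was arbitrary, so along the full sequence

$$\int(x-b)\,d\mu_n=\int_{\{R\le r\}}(x-b)\,dP_n-P_nJ+o(a_n).$$

The left-hand side equals $(h_n/n)(T_n-b)=(1-\beta)(T_n-b)+O(1/n)$. This proves (4), and (F3) gives the limit set and the upper limit.

*Step 4: $\lambda>0$.* Suppose that $\varphi=0$ almost everywhere, and let $x$ be in the support of $\sigma$. By $(\Delta_\beta)$, every neighbourhood of $x$ meets both $\{R\le r\}$ and $\{R>r\}$ in sets of positive $P$-mass. Continuity of $J$ then gives

$$x-b-J(x)=(1-\beta)(T_\beta-b)=-J(x),$$

so $x=b$. Thus $\sigma$ is concentrated at $b$, which implies $b\in S$ and $J\equiv0$.

Evaluating $\varphi$ on $\{R>r\}$ now gives $T_\beta=b$. Evaluating it on $\{R\le r\}$ gives $P(\{b\})\ge1-\beta$. This contradicts $P(S)=0$. □

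## 7. Concluding remarks

The consistency of a depth-based fuzzy trimmed mean does not require the depth to converge uniformly. Together with a first moment and condition $(C_\beta)$, convergence of the depth of one observation is enough. For the $D_\theta$-depth no moment is needed, and $(C_\beta)$ is exactly the condition for consistency. In particular, trapezoidal data with a density give a consistent estimator for every trimming proportion, and the exact rate $(\log\log n/n)^{1/2}$ for almost every one.

The necessity of $(C_\beta)$ has been proved only for the $D_\theta$-depth, through the strong negative type of Hilbert space. It remains to be seen which functional depths share this property. Dependent samples, and the rate of convergence when $(C_\beta)$ holds but $(\Delta_\beta)$ fails, have not been treated.
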